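# Optimal Spectral Bounds for Slow Subspace-Learning from Strongly Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the uniform estimation error of the slow subspace objective in terms of the covariance eigenvalues of the observed process. Up to an absolute constant the bound is never larger than Maurer's, and for rapidly decaying eigenvalues it does not grow with the dimension of the subspace. It holds for all dimensions simultaneously, and it covers strongly mixing processes as well as β-mixing ones. A matching lower bound shows that it has the optimal order for every spectrum in which no eigenvalue exceeds half of the largest possible value.

## 1 Introduction

Generalization bounds for dependent data are usually obtained by coupling distant observations with independent ones and applying a distribution-free inequality. The first step requires absolute regularity, and the second ignores the geometry of the data. We remove both restrictions for the subspace-learning method of Maurer [19].

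Let $X=(X_t)_{t\in\mathbb Z}$ be a strictly stationary, centered process in a real separable Hilbert space $H$, with $\|X_t\|\le1/2$. Enlarging $H$ if necessary, we assume $\dim H=\infty$. Write $\dot X_t=X_t-X_{t-1}$ and fix a trade-off parameter $\gamma\in[0,1]$. On the set $\mathcal P_d$ of orthogonal projections of rank $d$, the true and empirical objectives are
$$L(P)=\mathbb E\big[\gamma\|PX_0\|^2-(1-\gamma)\|P\dot X_0\|^2\big],\qquad \hat L(P)=\frac1m\sum_{t=1}^m\big(\gamma\|PX_t\|^2-(1-\gamma)\|P\dot X_t\|^2\big).$$
The case $\gamma=1$ is principal component analysis. We study
$$\Delta_d=\sup_{P\in\mathcal P_d}|\hat L(P)-L(P)|.$$

Let $\alpha(\tau)\le\beta(\tau)$ be the mixing coefficients of $X$ (section 2.1), and put $l=\lfloor m/(2\tau)\rfloor$. The main estimate of [19], Theorem 2 there, says that with probability at least $1-2e^{-u}-2l\beta(\tau-1)$,
$$\Delta_d\le\frac4{\sqrt l}\Big(\sqrt d+\sqrt{u/2}\Big).\tag{1}$$

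**Estimation.** For $w>0$ let
$$\psi(\mu,w)=\sqrt{\mu w}+\frac{w}{\ln(e+w/\mu)},\qquad\psi(0,w)=0.$$
For a summable sequence $\mu_1\ge\mu_2\ge\dots\ge0$ define $v_d=\sum_{i\le d}\mu_i$ and
$$\Gamma_d=\Gamma_d(\mu)=\sum_{i\le d}\min\{\mu_i,\sqrt{\mu_i}\}+\min\Big\{\sum_{i>d}\mu_i,\ \ d+d\sup_{i>d}\psi\Big(\mu_i,\ln\frac{ei}d\Big)\Big\}.\tag{2}$$
Throughout, $C$ and $c$ are positive absolute constants which may change from line to line.

**Theorem 1.** *Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance operator of $X_0$. Let $1\le\tau\le m/2$, $l=\lfloor m/(2\tau)\rfloor$, $\mu_i=l\lambda_i$ and $u\ge1$. With probability at least*
$$1-e^{-u}-\min\{l\beta(\tau),\,l^3\alpha(\tau)\}$$
*we have, simultaneously for all $d\ge1$,*
$$\Delta_d\le\frac Cl\Big(\Gamma_d+\sqrt{v_du}+u\Big).$$

We always have $\Gamma_d\le5\sqrt{dl}$ (section 5), $v_d\le l/4$ and $\Delta_d\le1$, so Theorem 1 contains (1) up to the constant. For $d\le l$ it implies the more readable bound
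$$\Delta_d\le\frac C{\sqrt l}\bigg(\sum_{i\le d}\sqrt{\lambda_i}+d\sup_{i>d}\sqrt{\lambda_i\ln\frac{ei}d}+\sqrt{u\sum_{i\le d}\lambda_i}\bigg)+C\,\frac{d\ln(el/d)+u}l.\tag{3}$$

The theorem applies even if $\beta(\tau)$ does not tend to zero. If $\alpha(\tau)\le e^{-\tau/\tau_0}$, the choice $\tau=\lceil\tau_0(u+3\ln m)\rceil$ gives failure probability at most $2e^{-u}$. This is the order of the lag which (1) needs under exponential β-mixing.

Consistency under strong mixing was anticipated in [19, section 2.1]. It follows by keeping $l$ fixed and large while $\tau\to\infty$. That qualitative fact also follows from the ergodic theorem, and our contribution is the finite-sample rate.

**Optimality.** The bound is attained for each spectrum separately.

**Theorem 2.** *Let $\gamma\in[0,1]$, $2\le\tau\le m/2$, and $1/8\ge\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\sum_i\lambda_i\le1/4$. There is a process as above, with these eigenvalues and $\beta(\tau)=0$, such that $\mathbb E\Delta_d\ge c\Gamma_d/l$ for all $d$. Moreover, for $1\le u\le v_d$,*
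$$\Pr\Big\{\Delta_d\ge\frac cl\big(\Gamma_d+\sqrt{v_du}+u\big)\Big\}\ge e^{-Cu}.$$

Some restriction on $\lambda_1$ is needed, because $\Delta_d=0$ when $\gamma=1$ and $\lambda_1=1/4$. At $u=v_d$ the error already has order at least $\sum_{i\le d}\lambda_i$, which bounds the order of $L$ itself.

**Method.** Strong mixing gives no coupling with an independent sample. It does give a coupling with a sequence whose conditional second and fourth moment tensors are nearly correct, and we show that these moments suffice. We cut the sample covariance into blocks along the spectrum. Because the summands have rank one, the off-diagonal blocks decay geometrically, so no factor is lost in adding up the scales.

**Earlier work.** For independent data, spectral bounds on the excess risk of PCA appear in [4] and [23]. The operator norm error is known sharply for Gaussian data [15]. For bounded data, the inequalities of Rudelson [24] and their intrinsic-dimension versions [20, 26, 18] carry the logarithm of a dimension or effective rank. They bound $\Delta_d$ after multiplication by $d$.

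For dependent data, [2] gives a dimension-dependent matrix Bernstein inequality under geometric β-mixing. Hilbert–Schmidt bounds are given in [21] under β-mixing and in [22] under strong mixing. They bound $\Delta_d$ after multiplication by $\sqrt d$. Further information, such as the block variances used in [21], can help for particular processes. Theorem 2 concerns bounds which use only the spectrum and the mixing coefficients at lag $\tau$.

For $d=1$ and independent data with diagonal sample covariance, the problem is essentially the local Glivenko–Cantelli problem [9]. It was solved by Blanchard and Voráček [5], and (2) extends their formula.

Our proof uses several known ideas:

- doubly exponential blocks, as in [16];
- the square-root potential of adaptive gradient methods [12];
- exterior powers for sums of eigenvalues, as in [14];
- iterated noncommutative Khintchine inequalities [13], which here give a gain resembling that in [1];
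- comparison of random matrices with matching second moments [7].

The use of Stahl's theorem in such comparisons is due to Tropp [27].

## 2 Preliminaries

We write $[\xi]_u=(\mathbb E|\xi|^u)^{1/u}$ and $\pi(f)=\int f\,d\pi$. Given a filtration $(\mathcal F_k)$, we write $\mathbb E_k$ for expectation conditional on $\mathcal F_k$. The appendix lists the main symbols.

### 2.1 Mixing coefficients, coupling and martingales

For σ-algebras $\mathcal A$ and $\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$. Let $\beta(\mathcal A,\mathcal B)$ be the largest difference between the joint law and the product law on an event in $\mathcal A\otimes\mathcal B$. The numbers $\alpha(\tau)$ and $\beta(\tau)$ refer to $\sigma(X_t:t\le0)$ and $\sigma(X_t:t\ge\tau)$. Strong mixing, meaning $\alpha(\tau)\to0$, is strictly weaker than β-mixing [6].

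For $x\in H$ let $\Phi(x)=(\|x\|^2,x^{\otimes2},x^{\otimes4})$, a vector in the Hilbert space $\mathbb R\oplus H^{\otimes2}\oplus H^{\otimes4}$.

**Definition 1.** *Let $\pi$ be a law on the unit ball of $H$. An adapted sequence $x_1,\dots,x_n$ in this ball mimics $\pi$ if, almost surely for each $k$,*
$$\|\mathbb E_{k-1}\Phi(x_k)-\pi(\Phi)\|\le n^{-2}.$$

In particular an independent sample from $\pi$ mimics $\pi$.

**Lemma 1.** *Let $V_1,\dots,V_n$ have law $\pi$. Suppose that the coefficients between $\sigma(V_1,\dots,V_{k-1})$ and $\sigma(V_k)$ are at most $\alpha$ and $\beta$ for all $k$. On an enlarged probability space there is a sequence which mimics $\pi$ and satisfies $\Pr\{x_k\ne V_k\}\le C\min\{\beta,n^2\alpha\}$.*

*Proof.* Berbee's coupling [3] gives independent $x_k$ of law $\pi$ with $\Pr\{x_k\ne V_k\}\le\beta$.

For the other bound we use the inequality of Dehling and Philipp [10]: bounded Hilbert-valued variables satisfy
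$$|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\le C\alpha(\sigma(\xi),\sigma(\eta))\|\xi\|_\infty\|\eta\|_\infty.$$
Let $(x_k')$ be an independent sample from $\pi$, independent of $V$, and let $\mathcal F_k=\sigma(V_i,x_i':i\le k)$. Put $\delta_k=\mathbb E_{k-1}\Phi(V_k)-\pi(\Phi)$. Taking $\xi=\delta_k/\|\delta_k\|$ (with $0/0=0$) and $\eta=\Phi(V_k)$ gives $\mathbb E\|\delta_k\|\le C\alpha$. Set $x_k=V_k$ on the predictable event $\|\delta_k\|\le n^{-2}$, and $x_k=x_k'$ otherwise. Markov's inequality completes the proof. □

**Lemma 2.** *Let $(g_k)$ be adapted, $|g_k|\le1$, $0<\rho\le1$ and $u\ge1$. Then*
$$\Big[\Big(\sum_k(g_k-\mathbb E_{k-1}g_k-\rho\,\mathbb E_{k-1}g_k^2)\Big)_+\Big]_u\le u/\rho.$$
*If $\sum\mathbb E_{k-1}g_k^2\le v$, then $[(\sum(g_k-\mathbb E_{k-1}g_k))_+]_u\le2\sqrt{vu}+2u$. If $g_k\ge0$ and $\sum\mathbb E_{k-1}g_k\le v$, then $[\sum g_k]_u\le2v+u$.*

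*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the displayed sum $\xi$ satisfies $\mathbb Ee^{\rho\xi}\le1$. Integrating its tail gives the first claim. For the others take $\rho=\min\{1,\sqrt{u/v}\}$ and $\rho=1$. □

### 2.2 Operators and exterior algebra

Let $(y\otimes z)f=\langle z,f\rangle y$ and $Q_x=x\otimes x$. For a compact operator $B$ with singular values $s_1\ge s_2\ge\dots$, we write $\|B\|$ for the operator norm and $\|B\|_p$ for the Schatten norms. For $s\ge0$ put
$$\|B\|_{(d)}=\sum_{i\le d}s_i,\qquad\mathcal E_s(B)=\sum_i(s_i-s)_+=\sup_{k\ge0}\big(\|B\|_{(k)}-ks\big).$$
Thus $\|B\|_{(d)}\le ds+\mathcal E_s(B)$. The function $\mathcal E_s$ is convex and 1-Lipschitz in the trace norm, and it does not increase under multiplication by projections. It is additive over orthogonal direct sums.

Let $T=\mathbb E[\gamma Q_{X_0}-(1-\gamma)Q_{\dot X_0}]$, and let $\hat T$ be the corresponding sample average. Then $\hat L(P)-L(P)=\operatorname{tr}P(\hat T-T)$. Separating positive and negative eigenvalues, and using $\dim H=\infty$, we obtain
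$$\Delta_d\le\|\hat T-T\|_{(d)}\le2\Delta_d.\tag{4}$$

A symmetric operator $B$ on a finite-dimensional space induces an operator on the full exterior algebra by
$$\widetilde B(f_1\wedge\dots\wedge f_k)=\sum_if_1\wedge\dots\wedge Bf_i\wedge\dots\wedge f_k.$$
The map $B\mapsto\widetilde B$ is linear. Wedge products of eigenvectors diagonalize $\widetilde B$, so its eigenvalues are the subset sums of those of $B$. This has three consequences:

- The map preserves the order $\preceq$, and $\operatorname{tr}e^{\widetilde B}=\det(I+e^B)$.
- If $\|x\|\le1$, then $0\preceq\widetilde{Q_x}\preceq I$.
- If the only nonzero eigenvalues of $D$ are simple eigenvalues $\pm b$, then $\|\widetilde D\|=|b|$ and $\widetilde D^2\preceq\widetilde{D^2}$.

We use Stahl's theorem [25] in the following form. For symmetric matrices $A$ and $B$ with $\|B\|\le1$, there is a random variable $\zeta\in[-1,1]$ such that
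$$\operatorname{tr}e^{A+rB}/\operatorname{tr}e^A=\mathbb Ee^{r\zeta}\qquad(r\in\mathbb R).\tag{5}$$
The Golden–Thompson inequality $\operatorname{tr}e^{A+rB}\le\operatorname{tr}e^Ae^{rB}$ is an equality at $r=0$. Comparing second derivatives there gives
$$\mathbb E\zeta^2\le\operatorname{tr}(e^AB^2)/\operatorname{tr}e^A.\tag{6}$$

### 2.3 The function ψ

**Lemma 3.** *The function $\psi$ is nondecreasing in both arguments and has the following properties.*

*(i) $\psi(2\mu,w)\le2\psi(\mu,w)$ and $\psi(\mu,w+w')\le\psi(\mu,w)+\sqrt{\mu w'}+w'$.*

*(ii) If $b,y\ge1$ and $\mu\le b/y$, then $\psi(\mu,\ln(ey))\le\sqrt{\mu\ln(ey)}+1+\ln(eb)\le3\sqrt b$.*

*(iii) If $\mu>0$ and $s=\psi(\mu,w)$, then $s\ln(1+s/\mu)\le6w$.*

*Proof.* Monotonicity and (i) are elementary. For (ii) use $\ln(ey)/\mu\ge y/b$ and $\ln(ey)\le\ln(eb)+\ln(e+y/b)$. For (iii) put $y=w/\mu$. If $y\le1$, then $s^2/\mu\le4w$. If $y>1$, then $s\le3w/\ln(e+y)$ and $\ln(1+s/\mu)\le\ln(1+3y)\le2\ln(e+y)$. □

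In particular $\Gamma_d$ is monotone in $\mu$, and $\Gamma_d(2\mu)\le2\Gamma_d(\mu)$.

## 3 Generalization

Theorem 1 will follow from a general result on sums of rank-one operators.

**Theorem 3.** *Let $x_1,\dots,x_n$ mimic $\pi$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $M=n\int Q_x\,d\pi(x)$, and put $Z=\sum_kQ_{x_k}-M$. For all $d\ge1$ and $u\ge1$,*
$$\big[\|Z\|_{(d)}\big]_u\le C\big(\Gamma_d+\sqrt{v_du}+u\big).$$

We keep this notation for the next four lemmas. Write $M=\sum\mu_iQ_{e_i}$ with orthonormal $e_i$, and let $H'$ be the span of $e_1,\dots,e_{n^2}$. Note that
$$\mu_i\le n/i,\qquad\mathbb E_{k-1}Q_{x_k}\preceq M/n+n^{-2}I.\tag{7}$$

### 3.1 Leading directions and diagonal blocks

**Lemma 4.** *Let $R$ project onto the span of $e_1,\dots,e_h$, where $h\le n$. Then*
$$\big[\|Z-(I-R)Z(I-R)\|_1\big]_u\le C\Big(\sum_{i\le h}\sqrt{\mu_i+1}+\sqrt{v_hu}+u\Big).$$

*Proof.* The trace norm in question is at most $2\|RZ\|_1$. Put $D_k=R(Q_{x_k}-\mathbb E_{k-1}Q_{x_k})$ and $Y_k=\sum_{i\le k}D_i$. Definition 1 gives $\|RZ-Y_n\|_1\le\sqrt h/n\le1$.

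On the range of $R$ let $K=RMR+I$ and $A_k=K+Y_kY_k^*$. The operator $W_k=A_{k-1}^{-1/2}Y_{k-1}$ is a predictable contraction. The function $A\mapsto\operatorname{tr}A^{1/2}$ is concave and $A_{k-1}^{-1/2}\preceq K^{-1/2}$, so
$$\operatorname{tr}A_k^{1/2}-\operatorname{tr}A_{k-1}^{1/2}\le\operatorname{tr}(W_k^*D_k)+\tfrac12\|K^{-1/4}D_k\|_2^2.$$
With $g_k=\langle W_kx_k,Rx_k\rangle$ and $g_k'=\|K^{-1/4}Rx_k\|^2\in[0,1]$, summation yields
$$\|Y_n\|_1\le\operatorname{tr}A_n^{1/2}\le\operatorname{tr}K^{1/2}+\sum_k(g_k-\mathbb E_{k-1}g_k)+\sum_k(g_k'+\mathbb E_{k-1}g_k').$$
Now $|g_k|\le\|Rx_k\|$. By (7), $\sum\mathbb E_{k-1}g_k^2\le v_h+1$ and $\sum\mathbb E_{k-1}g_k'\le\operatorname{tr}K^{1/2}$. Apply Lemma 2. □

**Lemma 5.** *Let $\xi_1,\dots,\xi_n$ be adapted vectors in the unit ball of an $N$-dimensional space, with $\mathbb E_{k-1}Q_{\xi_k}\preceq(a/n)I$. For $S=\sum Q_{\xi_k}$, $\theta>0$ and $s\ge0$,*
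$$[\mathcal E_s(S)]_u\le\theta^{-1}\big(Ne^{(e^\theta-1)a-\theta s}+u\big).$$

*Proof.* Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{A+B}\le\operatorname{tr}\exp(A+\ln\mathbb Ee^B)$ for fixed symmetric $A$ and random symmetric $B$ [26, chapter 3]. By section 2.2,
$$\ln\mathbb E_{k-1}\exp\big(\theta\widetilde{Q_{\xi_k}}\big)\preceq(e^\theta-1)\,\mathbb E_{k-1}\widetilde{Q_{\xi_k}}\preceq(e^\theta-1)\frac an\widetilde I.$$
Apply this conditionally for $k=n,\dots,1$ to $\operatorname{tr}\exp(\theta\widetilde S-\theta s\widetilde I)$. We get
$$\mathbb Ee^{\theta\mathcal E_s(S)}\le\mathbb E\det\big(I+e^{\theta(S-sI)}\big)\le\big(1+e^{(e^\theta-1)a-\theta s}\big)^N.$$
Use $1+y\le e^y$ and integrate the resulting tail bound. □

### 3.2 Rectangular blocks

In the next lemma the parameter $p$, which plays the role of $\ln N$, multiplies only the geometric mean of the two variances.

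**Lemma 6.** *Let $y_k,z_k$ be fixed vectors of norm at most one, with the $y_k$ in an $N$-dimensional space. Put $S_y=\sum Q_{y_k}$, $S_z=\sum Q_{z_k}$ and $Y=\sum\epsilon_ky_k\otimes z_k$, with independent uniform signs $\epsilon_k$. If $a\ge b\ge1$, $p\ge2$ is even and $s\ge C(a+p\sqrt{ab})^{1/2}$, then*
$$\mathbb E\,\mathcal E_s(Y)\le2\mathcal E_a(S_y)+2\mathcal E_b(S_z)+sNe^{-2p}.$$

*Proof.* Let $R$ be the spectral projection of $S_y$ for eigenvalues above $2a$. A unit eigenvector $f$ with such an eigenvalue $\lambda$ satisfies $\mathbb E\|Y^*f\|\le\sqrt\lambda\le2(\lambda-a)$. Hence $\mathbb E\|RY\|_1\le2\mathcal E_a(S_y)$. The same argument applies to $S_z$. At the cost of the first two terms of the bound, we may project out these eigenvectors and assume $\|S_y\|\le2a$ and $\|S_z\|\le2b$.

Let $g_{ik}=\langle z_i,z_k\rangle$ for $i\ne k$, and $g_{kk}=0$. With $B_{ik}=g_{ik}\,y_i\otimes y_k$,
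$$YY^*=\sum_k\|z_k\|^2Q_{y_k}+\sum_{i,k}\epsilon_i\epsilon_kB_{ik}.$$
The first sum has Schatten $p$-norm at most $2aN^{1/p}$. In the second, decoupling [11] replaces $\epsilon_k$ by an independent copy, at the cost of an absolute factor in the $L^p$-norm.

The noncommutative Khintchine inequality [8] bounds $[\|\sum\epsilon_kB_k\|_p]_p$ by $C\sqrt p$ times the larger Schatten $p$-norm of the block row and the block column formed by the $B_k$. Two applications bound the second sum by $Cp$ times the largest $p$-norm of four operators. These are the row of all $B_{ik}$, the column of all $B_{ik}$, and the block matrices $(B_{ik})_{i,k}$ and $(B_{ik})_{k,i}$.

Since $\sum_kg_{ik}^2\le2b$, all four have squared Hilbert–Schmidt norm at most $2b\operatorname{tr}S_y\le4abN$. They also have operator norm at most $2\sqrt{ab}$:

- For the row, $\sum B_{ik}B_{ik}^*\preceq2bS_y$. The column is treated symmetrically.
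- The matrix $(B_{ik})_{i,k}$ is $(g_{ik})$ multiplied on each side by a contraction. As a difference of two positive matrices of norm at most $2b$, the matrix $(g_{ik})$ has norm at most $2b$.
- For the last operator, and arbitrary vectors $f_k,f_i'$,
$$\Big|\sum_{i,k}g_{ik}\langle f_k,y_i\rangle\langle y_k,f_i'\rangle\Big|^2\le\sum_{i,k}g_{ik}^2\|f_k\|^2\sum_{i,k}\langle y_k,f_i'\rangle^2\le4ab\sum_k\|f_k\|^2\sum_i\|f_i'\|^2.$$

Their $p$-norms are therefore at most $2\sqrt{ab}\,N^{1/p}$, which gives $\mathbb E\operatorname{tr}(YY^*)^p\le N(2a+Cp\sqrt{ab})^p$. The claim follows from $\mathcal E_s(Y)\le s^{1-2p}\operatorname{tr}(YY^*)^p$. □

We now compare $Z$ with the operator $Z'$ formed in the same way from an independent sample $x_1',\dots,x_n'$ of law $\pi$. The fourth moments in Definition 1 are used only here.

**Lemma 7.** *Let $P,P'$ project onto subspaces of $H'$, with $\operatorname{rank}P=N$ and $\|PMP\|,\|P'MP'\|\le a$, where $a\ge1$. Let $\theta,\rho\in(0,1]$ and $s,w\ge0$, and put $s'=s+w/\theta+C(\theta^2+\rho)a$. Then*
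$$[\mathcal E_{s'}(PZP')]_u\le\mathbb E\,\mathcal E_s(PZ'P')+2Ne^{-w}/\theta+u/\rho+C.$$

*Proof.* *Smoothing.* Let $\phi(b)=\ln(1+e^b)$, so that $0\le\phi''\le\phi'\le1$. For an operator $B:H'\to\operatorname{ran}P$ with singular values $b_1,\dots,b_N$, put
$$F_s(B)=\frac1\theta\sum_{i\le N}\sum_\pm\phi(\theta(\pm b_i-s)),\qquad\omega_s(B)=-\partial_sF_s(B)=\sum_{i\le N}\sum_\pm\phi'(\theta(\pm b_i-s)).$$
The inequalities $b_+\le\phi(b)$ and $\phi(b-w)\le b_++e^{-w}$ give
$$\mathcal E_s(B)\le F_s(B),\qquad F_{s+w/\theta}(B)\le\mathcal E_s(B)+2Ne^{-w}/\theta.\tag{8}$$

Let $\mathcal D(B)=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}$, acting on $\operatorname{ran}P\oplus H'$. It has an orthonormal eigenbasis consisting of $2N$ vectors with eigenvalues $\pm b_i$ and $n^2-N$ extra null vectors in the second summand. With $A=\theta(\mathcal D(B)-sI)$, the function $F_s(B)$ therefore differs from $\theta^{-1}\ln\operatorname{tr}e^{\widetilde A}$ by a term independent of $B$.

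*One increment.* Fix $B$ and $s$, and write $\omega=\omega_s(B)$ and $W=\phi'(A)$. For $\|x\|\le1$ let $y=Px$, $z=P'x$, $D=\mathcal D(y\otimes z)$ and
$$g(x)=F_s(B+y\otimes z)-F_s(B).$$
By (5), applied to $\widetilde A$ and $\widetilde D$, we have $g(x)=\varphi(\theta)/\theta$, where $\varphi(r)=\ln\mathbb Ee^{r\zeta}$ and $|\zeta|\le1$. By (6),
$$\mathbb E\zeta^2\le\operatorname{tr}\big(e^{\widetilde A}\widetilde{D^2}\big)/\operatorname{tr}e^{\widetilde A}=\operatorname{tr}(WD^2)=:\chi(x).$$
The equality comes from differentiating $\ln\operatorname{tr}e^{\widetilde A}=\operatorname{tr}\phi(A)$.

Exponential tilting by $r\in[0,1]$ increases $\mathbb E\zeta^2$ by at most a factor $e^2$. On this interval we thus have $|\varphi'|\le1$, $\varphi'^2\le e^2\chi$ and $|\varphi'''|\le2e^2\chi$. Taylor's formula, together with the divided-difference formula for the Hessian of a trace function, gives
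$$|g|\le1,\qquad g^2\le C\chi,\qquad\Big|g-\operatorname{tr}(WD)-\tfrac12\sum_{i,j}c_{ij}D_{ij}^2\Big|\le C\theta^2\chi.\tag{9}$$
Here the entries $D_{ij}$ refer to the eigenbasis above, and $c_{ij}/\theta$ is the divided difference of $\phi'$ at the corresponding eigenvalues of $A$. If $w_i$ denote the eigenvalues of $W$, then $0\le c_{ij}\le\theta\max\{w_i,w_j\}$.

Let $\pi'$ be any law on the unit ball with $\|\pi'(\Phi)-\pi(\Phi)\|\le n^{-2}$, and put $w_0=\phi'(-\theta s)$. Both $Nw_0$ and $\operatorname{tr}(W-w_0I)_+$ are at most $\omega$. Since $D^2=\|z\|^2Q_y\oplus\|y\|^2Q_z$,
$$\chi\le2w_0\|y\|^2+\operatorname{tr}\big((W-w_0I)_+(Q_y\oplus Q_z)\big).$$
The means of $Q_y$ and $Q_z$ under $\pi'$ have norm at most $2a/n$. Hence $\pi'(\chi)\le6a\omega/n$, and the same holds for $\pi$.

The two polynomial terms in (9) are linear in $\Phi(x)$. Indeed, the map $Q\mapsto\mathcal D(PQP')$ has norm at most $\sqrt2$ between Hilbert–Schmidt spaces. As $\|W\|_2\le\sqrt2n$, the term $\operatorname{tr}(WD)$ is a functional of $x^{\otimes2}$ of norm at most $2n$. In the quadratic term, $D_{ij}=0$ if both indices belong to extra null vectors. Over the remaining pairs,
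$$\sum c_{ij}^2\le\theta^2\sum(w_i+w_j)\le\theta^2\big(4N\omega+2n^2(\omega+2Nw_0)\big)\le10\theta^2n^2\omega.$$
So this term is a functional of $x^{\otimes4}$ of norm at most $Cn\theta\sqrt\omega\le Cn(\theta^2\omega+1)$. Altogether, for an absolute constant $C_1$,
$$\pi'(g)+\rho\,\pi'(g^2)\le\pi(g)+\frac{C_1}n\big((\theta^2+\rho)a\omega+1\big).\tag{10}$$

*Replacement.* Let $\delta=eC_1(\theta^2+\rho)a/n$ and $s_k=s+w/\theta+k\delta$. Take $x'$ independent of $\mathcal F_n$, let $\mathbb E'$ integrate over $x'$ only, and define
$$f_k=\mathbb E'F_{s_k}\Big(P\Big(\sum_{i\le k}Q_{x_i}+\sum_{i>k}Q_{x_i'}-M\Big)P'\Big).$$
Let $B_k$ be the operator in this expression with its $k$-th summand omitted. Let $g_k$ and $\omega_k$ be the $\mathbb E'$-averages of $g$ and $\omega$, formed with $B_k$ and $s_k$. They are predictable. By Jensen's inequality they satisfy (10), with $\pi'$ the conditional law of $x_k$.

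Adding $PQ_{x_k'}P'$ to $B_k$ moves each singular value by at most one, so it reduces $\omega_{s_k}$ by at most a factor $e$. Since $F_s$ is convex in $s$, this and (10) give
$$f_k-f_{k-1}\le g_k(x_k)-\pi(g_k)-\frac{\delta\omega_k}e\le g_k(x_k)-\mathbb E_{k-1}g_k(x_k)-\rho\,\mathbb E_{k-1}g_k(x_k)^2+\frac{C_1}n.$$
Lemma 2 yields $[f_n]_u\le f_0+C_1+u/\rho$. Now apply (8), with $s'=s_n$. □

### 3.3 Adding up the scales

*Proof (of Theorem 3).* We prove the bound for each alternative in the second minimum of (2).

For the first, let $h$ be the number of $i\le d$ with $\mu_i\ge1$, and apply Lemma 4. The remaining operator $(I-R)Z(I-R)$ has trace norm at most $\sum_k\|(I-R)x_k\|^2+\sum_{i>h}\mu_i$. Since $\|(I-R)x\|^2=\|x\|^2-\|Rx\|^2$, the conditional means of the random terms add up to at most $\sum_{i>h}\mu_i+2$. Lemma 2 gives the required bound.

This alternative is the smaller one if $d>n$, so assume $d\le n$ from now on. Put
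$$p_0=1+u/d,\qquad p_j=2^jp_0,\qquad w_i=p_0+\ln(i/d)\quad(i>d).$$
Let $J\ge1$ be the least integer for which $t:=p_{J-1}\ge\sup_{i>d}\psi(\mu_i,w_i)$. By Lemma 3 it exists, and
$$dt\le C\Big(d+d\sup_{i>d}\psi(\mu_i,\ln(ei/d))+\sqrt{v_du}+u\Big).$$
In view of Lemma 4 with $h=d$, it remains to prove
$$\big[\|(I-R)Z(I-R)\|_{(d)}\big]_u\le Cdt.\tag{11}$$

Let $P_j$ project onto the span of those $e_i$ with $d<i\le n^2$ and $p_j\le w_i<p_{j+1}$. Put
$$\Pi_j=\sum_{i\ge j}P_i,\qquad q_j=p_j/t=2^{j-J+1},\qquad a_j=t^2/p_j.$$
Then $\operatorname{rank}P_j\le de^{2p_j}$ and $\|\Pi_jM\Pi_j\|\le a_j$. For $j<J$ we have $1\le p_j\le t\le a_j$, while $a_J=t/2$. Also $I-R=\Pi_0+P_\infty$, where $P_\infty$ projects onto the orthogonal complement of $H'$.

*Step 1: uncentered sums.* Let $S^j=\sum_kQ_{\Pi_jx_k}$. We claim that
$$[\mathcal E_{60a_j}(S^j)]_u\le(J+2)dp_0\qquad(0\le j\le J).\tag{12}$$
Recall that a sum of $Q$-operators has the same nonzero eigenvalues as the Gram matrix of its vectors.

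For $j<J$ let $G_j$ be the Gram matrix of $(P_jx_k)_k$. Lemma 5 with $\theta=1$ and $a=2a_j$ gives $[\mathcal E_{6a_j}(G_j)]_u\le d+u=dp_0$.

Now let $j\ge J$ and $P_j\ne0$. For an index $i$ in this block,
$$\ln(e+w_i/\mu_i)\ge w_i/t\ge q_j\ge2.$$
Hence $\mu_i\le2w_ie^{-w_i/t}\le2p_je^{-q_j}$. Moreover $q_j\le w_i/t\le1+2\ln n$, so $e^{q_j/2}\le2n$. Define
$$\varrho_{jk}=\max\{\|P_jx_k\|,q_j^{-1/2}\}\le1,$$
and let $G_j$ be the Gram matrix of $(P_jx_k/\varrho_{jk})_k$. By (7), Lemma 5 applies to these vectors with $a=q_j(2p_je^{-q_j}+1/n)$. For $\theta=q_j/2$ we have $e^\theta a\le4p_j$, and therefore
$$[\mathcal E_{12t}(G_j)]_u\le2dp_0/q_j.$$

Let $\Lambda_j=\operatorname{diag}(\varrho_{jk})_k$. Since $\sum_{j\ge J}1/q_j=1$, we have $\sum_{j\ge J}\Lambda_j^2\preceq2I$. For $j\le J$, the Gram matrix of $(\Pi_jx_k)_k$ is
$$\sum_{j\le i<J}G_i+\sum_{i\ge J}\Lambda_iG_i\Lambda_i\preceq(12a_j+24t)I+G,$$
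where $G\succeq0$ has trace at most $\sum_{i<J}\mathcal E_{6a_i}(G_i)+\sum_{i\ge J}\mathcal E_{12t}(G_i)$. As $t\le2a_j$, this proves (12). In particular
$$[\|\Pi_JZ\Pi_J\|_{(d)}]_u\le Cdt,\qquad[\|S^0\|_{(d)}]_u\le Cdt^2/p_0.\tag{13}$$

*Step 2: the complement of $H'$.* Let $z_k=P_\infty x_k$ and $S^\infty=\sum Q_{z_k}$. Let $R_k$ project onto the span of $z_1,\dots,z_{k-1}$. The vectors $(I-R_k)z_k$ are orthogonal, so
$$\|S^\infty\|_{(d)}\le2d+2\sum_k\|R_kz_k\|^2.$$
By (7), $\mathbb E_{k-1}\|R_kz_k\|^2\le2/n$. Lemma 2 gives $[\|S^\infty\|_{(d)}]_u\le Cdp_0$, and the same bound follows for $P_\infty ZP_\infty$.

Since $\Pi_0MP_\infty=0$, the Cauchy–Schwarz inequality gives
$$\|\Pi_0ZP_\infty\|_{(d)}^2\le\|S^0\|_{(d)}\|S^\infty\|_{(d)}.$$
By (13), all terms involving $P_\infty$ contribute at most $Cdt$ to (11).

*Step 3: the remaining blocks.* For $j<J$ let $r_j=\min\{j+1,J-j\}$ and
$$Y_{j,r}=P_jZP_{j+r}\quad(0\le r<r_j),\qquad Y_{j,r_j}=P_jZ\Pi_{j+r_j}.$$
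Then $\Pi_0Z\Pi_0-\Pi_JZ\Pi_J$ is the sum of all the $Y_{j,r}$ and of the adjoints of those with $r\ge1$.

Let $Y'_{j,r}$ be the corresponding block of $Z'$. Symmetrize, using the convexity of $\mathcal E_s$, and apply Lemma 6 conditionally on $x'$. Take $a=60a_j$, $b=60a_{j+r}$ and an even $p\in[2p_j,4p_j]$. Because $r\le j+1$,
$$a+p\sqrt{ab}\le Ct^2(2^{-j}+2^{-r/2})\le Ct^22^{-r/2}.$$
The operators $S_y$ and $S_z$ are compressions of $S^j$ and $S^{j+r}$ formed from $x'$, to which (12) also applies. For $s=Ct2^{-r/4}$ we obtain
$$\mathbb E\,\mathcal E_s(Y_{j,r}')\le CJdp_0+Cdte^{-2p_j}.$$

Next apply Lemma 7 with $a=a_j$, $w=2p_j$, $\theta=q_j^{2/3}$ and $\rho=2^{-j/2}q_j$. Since $q_j\le\min\{1,2^{1-r}\}$, the threshold increases by at most
$$Ct\big(q_j^{1/3}+2^{-j/2}\big)\le Ct2^{-r/4}.$$
Since $\rho\le\theta$, the additive error is at most $2(d+u)/\rho+C=2dt2^{-j/2}+C$. So, with $t_r=Ct2^{-r/4}$,
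$$[\mathcal E_{t_r}(Y_{j,r})]_u\le C\big(Jdp_0+dt2^{-j/2}\big).$$

For fixed $r$, the blocks with $r<r_j$ form an orthogonal direct sum, and at most two indices $j$ have $r_j=r$. Hence
$$\Big\|\sum_jY_{j,r}\Big\|_{(d)}\le3dt_r+\sum_j\mathcal E_{t_r}(Y_{j,r}).$$
Each $j$ occurs with at most $j+2$ values of $r$. Summing over $r$, the total contribution to (11) is at most
$$Cdt\sum_r2^{-r/4}+C\sum_{j<J}(j+2)\big(Jdp_0+dt2^{-j/2}\big)\le C(dt+J^3dp_0).$$
As $t=2^{J-1}p_0$, this is at most $Cdt$. □

*Proof (of Theorem 1).* Since $Q_{\dot X_0}\preceq2Q_{X_0}+2Q_{X_{-1}}$, the covariance of $\dot X_0/2$ is dominated by that of $X_0$. Split the $m$ observations of $X$, and those of $\dot X/2$, into residue classes modulo $2\tau$. This gives $4\tau$ sequences of length $l$ or $l+1$. Each satisfies the hypothesis of Lemma 1 with $\alpha(\tau)$ and $\beta(\tau)$.

Couple each of them with a mimicking sequence, taking the couplings conditionally independent given $X$. Let $\bar Z_d$ be the average of the $4\tau$ resulting norms $\|Z\|_{(d)}$, and let $\bar K$ be the average number of altered terms. Then
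$$\Delta_d\le\frac Cl(\bar Z_d+\bar K),\qquad\mathbb E\bar K\le C\min\{l\beta(\tau),l^3\alpha(\tau)\}.\tag{14}$$
Theorem 3, Lemma 3 and Minkowski's inequality give, with $\mu_i=l\lambda_i$ and for every $u\ge1$,
$$[\bar Z_d]_u\le CB_d,\qquad B_d:=\Gamma_d+\sqrt{v_du}+u.\tag{15}$$

To treat all $d$ at once, put $b=1+\sqrt{\mu_1}$. Then $B_d\ge b$ and $v_d\le b\Gamma_d$. For $k\ge0$ let $\mathcal I_k=\{d:2^kb\le B_d<2^{k+1}b\}$. Applying (15) with $u+k$ in place of $u$ shows that for $d\in\mathcal I_k$,
$$[\bar Z_d]_{u+k}\le C\big(B_d+\sqrt{v_dk}+k\big)\le C2^kb.$$
Because $\bar Z_d$ increases with $d$, the same bound holds for $\sup_{d\in\mathcal I_k}\bar Z_d$. This supremum exceeds $e^2C2^kb$ with probability at most $e^{-2(u+k)}$, and these probabilities sum to less than $e^{-u}$.

Finally, by (14) and Markov's inequality, $\bar K\le C$ outside an event of probability at most $\min\{l\beta(\tau),l^3\alpha(\tau)\}$. □

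## 4 A Matching Lower Bound

The extremal process stays on one eigendirection for a time of order $\tau$. Its analysis reduces to the following fact about multinomial counts.

**Lemma 8.** *Draw $n$ independent labels, with label $i\ge1$ having probability $p_i$, where $1/2\ge p_1\ge p_2\ge\dots$ and $\sum p_i\le1$. Let $\xi_i$ count label $i$, and put $\nu_i=np_i$ and $D=\sum(\xi_i-\nu_i)Q_{e_i}$. Then $\mathbb E\|D\|_{(d)}\ge c\Gamma_d(\nu)$. If $1\le u\le v\le\sum_{i\le d}\nu_i$, then $[\|D\|_{(d)}]_u\ge c\sqrt{vu}$.*

*Proof.* Let $\xi$ be binomial with $n$ trials and mean $0<\nu\le n/2$. For an integer $k=\nu+s\in(\nu,n]$, the inequality of Zubkov and Serov [28] bounds $\Pr\{\xi\ge k\}$ from below by the standard Gaussian tail at $\sqrt{2y}$, where
$$y=k\ln\frac k\nu+(n-k)\ln\frac{n-k}{n-\nu}\le s\ln\Big(1+\frac s\nu\Big)+\frac{s^2}{n-\nu}\le3s\ln\Big(1+\frac s\nu\Big).$$
After rounding, this gives
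$$\Pr\{\xi\ge\nu+s\}\ge c\exp\big(-Cs\ln(1+s/\nu)\big)\qquad(1\le s\le n/2).\tag{16}$$
We also use Mallows' inequality [17], which states that $\Pr\bigcap_i\{\xi_i\le k_i\}\le\prod_i\Pr\{\xi_i\le k_i\}$. The bound on the expectation follows from three estimates.

(a) The second and fourth central moments of $\xi_i$ are at least $\nu_i/2$ and at most $\nu_i+3\nu_i^2$, respectively. Hölder's inequality gives $\mathbb E|\xi_i-\nu_i|\ge c\min\{\nu_i,\sqrt{\nu_i}\}$. This accounts for the first sum in (2).

(b) We have $\mathbb E\|D\|_{(d)}\ge c\min\{d,\sum_{i>d}\nu_i\}$. If $\nu_d\ge1/2$, this follows from (a). Otherwise let $K$ be the number of $i>d$ with $\xi_i\ge1$. Then $\|D\|_{(d)}\ge\frac12\min\{K,d\}$ and $\mathbb EK\ge\frac12\sum_{i>d}\nu_i$. Mallows' inequality gives $\mathbb EK^2\le\mathbb EK+(\mathbb EK)^2$, and the second moment method yields $\mathbb E\min\{K,d\}\ge c\min\{\mathbb EK,d\}$.

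(c) Fix $i>d$, and put $w=\ln(ei/d)$ and $s=\eta\psi(\nu_i,w)$ for a small absolute constant $\eta$. Suppose $s\ge1$. Lemma 3(ii) gives $s\le n/2$. By Lemma 3(iii) and (16), $\Pr\{\xi_j\ge\nu_j+s\}\ge ce^{-w}$ for every $j\le i$. Choose $d$ disjoint groups of $\lfloor i/d\rfloor\ge e^w/(2e)$ such indices. By Mallows' inequality, each group contains a deviation of at least $s$ with probability at least $c$. Hence $\mathbb E\|D\|_{(d)}\ge cds$.

If the supremum in (2) is at most $1/\eta$, combine (a) with (b). Otherwise combine (a) with (c).

For the last claim, let $\xi$ count the labels in the longest initial segment of $\{1,\dots,d\}$ with probability at most $1/2$. This segment is either all of $\{1,\dots,d\}$ or has probability above $1/4$, so $\mathbb E\xi\ge v/4$. Put $s=\sqrt{vu}/2\le n/2$. If $s\ge1$, then (16) gives $\Pr\{\|D\|_{(d)}\ge s\}\ge ce^{-Cu}$, which suffices. If $s<1$, use (a) and $v\ge1$. □

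*Proof (of Theorem 2).* Take orthonormal vectors $e_1,e_2,\dots$ and put $e_0=0$. Let $(U_s,I_s,\epsilon_s)_{s\in\mathbb Z}$ be independent triples with independent components. Here $U_s$ is uniform on $[0,1]$, $\epsilon_s$ is a uniform sign, and $I_s=i$ with probability $4\lambda_i$ for $i\ge1$, the remaining mass being on $0$.

Let $\kappa(t)$ be the maximizer of $U_s$ over $t-\tau<s\le t$. Put $\sigma=1$ if $\gamma\ge3/5$ and $\sigma=-1$ otherwise, and define
$$X_t=\tfrac12\,\epsilon_{\kappa(t)}\,\sigma^{t-\kappa(t)}\,e_{I_{\kappa(t)}}.$$
This process is stationary and centered, has covariance $\sum\lambda_iQ_{e_i}$, and satisfies $\beta(\tau)=0$.

Call $s\in\{1,\dots,m-\tau\}$ a peak if $U_s$ is the largest of the $U_{s'}$ with $|s'-s|<\tau$. For a peak, $\kappa(t)=s$ exactly when $s\le t<s+\tau$. The number $n$ of peaks satisfies $n\le m/\tau\le4l$ and $\mathbb En=(m-\tau)/(2\tau-1)\ge l/2$. Hence $\Pr\{n\ge l/4\}\ge1/16$.

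Averaging over the signs removes the cross terms in $Q_{\dot X_t}$ whenever $\kappa(t)\ne\kappa(t-1)$. Thus $\mathbb E[m\hat T\mid U,I]=\sum_sc_s(U)Q_{e_{I_s}}$ for certain coefficients $c_s(U)$. Every peak has the same coefficient
$$c_*=\tfrac14\Big(\gamma\tau-(1-\gamma)\big(2+(\tau-1)(1-\sigma)^2\big)\Big).$$
Our choice of $\sigma$ and the assumption $\tau\ge2$ give $|c_*|\ge\tau/20\ge m/(80l)$.

Given $U$ and the labels of the peaks, the conditional mean of $\hat T-T$ is therefore $(c_*/m)D+B(U)$, with $D$ as in Lemma 8 and $B(U)$ depending only on $U$. For a centered random operator $A$ and a fixed $B$, Jensen's inequality and the triangle inequality give $[\|A\|_{(d)}]_u\le2[\|A+B\|_{(d)}]_u$. On the event $n\ge l/4$ we have $\nu_i=4n\lambda_i\ge\mu_i$. By (4), conditional Jensen and Lemma 8,
$$\mathbb E\Delta_d\ge c\Gamma_d/l,\qquad[\Delta_d]_u\ge\frac cl\big(\Gamma_d+\sqrt{v_du}+u\big)\quad(1\le u\le v_d).$$

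Since $\beta(\tau)=0$, we have $\bar K=0$ in (14). So (15) shows that $[\Delta_d]_{2u}\le C[\Delta_d]_u$ in this range of $u$. The Paley–Zygmund inequality for $\Delta_d^u$ then gives $\Pr\{\Delta_d\ge\frac12[\Delta_d]_u\}\ge e^{-Cu}$. □

## 5 Examples of spectra

**Arbitrary spectra.** Let $d\le l$. Lemma 3(ii) with $b=l/d$ and $y=i/d$ gives (3). It also bounds the second part of (2) by $4\sqrt{dl}$, and the first part is at most $\sqrt{dl}$ by the Cauchy–Schwarz inequality. For $d>l$ we have $\Gamma_d\le\sum\mu_i\le l$. In both cases $\Gamma_d\le5\sqrt{dl}$.

**Polynomial decay.** Let $\lambda_i\le Ki^{-a}$ with $a>1$. Use Lemma 3(ii) if $d\le l^{1/a}$, and the first alternative in (2) otherwise. This gives
$$\Gamma_d/l\le C_{K,a}\,l^{-1/2}\sum_{i\le d}i^{-a/2}.$$
The factor $\sqrt d$ in (1) becomes $d^{1-a/2}$ for $a<2$, $\ln(ed)$ for $a=2$, and a constant for $a>2$.

**Flat spectra.** Let $N\ge d$ eigenvalues equal $1/(4N)$, and let $l\ge N\ln(eN)$. Then
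$$\Gamma_d/l\le C\sqrt{d/l}\,\sqrt{(d/N)\ln(eN/d)}.$$
The second factor is the gain over (1), and it tends to zero with $d/N$.

## 6 Conclusion

For a given covariance spectrum and mixing lag, the worst-case estimation error of the slow subspace objective has order $\Gamma_d/l$, and strong mixing suffices to achieve it.

We have not computed the absolute constants, so (1) may still be numerically smaller in some cases. We also do not know the best power of $l$ in the term $l^3\alpha(\tau)$. It remains open to find the exact rate when the spectrum and the whole sequence of mixing coefficients are prescribed together.

## Appendix: Table of symbols

| Symbol | Meaning | Section |
|---|---|---|
| $\Delta_d$ | uniform estimation error over $\mathcal P_d$ | 1 |
| $l$ | effective sample size $\lfloor m/(2\tau)\rfloor$ | 1 |
| $\psi,\ \Gamma_d,\ v_d$ | spectral functionals | 1 |
| $[\xi]_u$ | $L^u$-norm of a random variable | 2 |
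| $\alpha(\tau),\ \beta(\tau)$ | mixing coefficients | 2.1 |
| $\Phi$ | moment feature map | 2.1 |
| $\lVert B\rVert_{(d)}$ | sum of the $d$ largest singular values | 2.2 |
| $\mathcal E_s(B)$ | total excess of the singular values over $s$ | 2.2 |
| $\widetilde B$ | induced operator on the exterior algebra | 2.2 |
| $P_j,\ \Pi_j$ | spectral blocks and their tails | 3.3 |
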